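\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\del}{\mathsf{del}}
\newcommand{\Data}{\mathrm{Data}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\eps}{\varepsilon}

\title{The Worst-Case Price of Private Retroactivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

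\begin{document}
\maketitle

\begin{abstract}
A dynamic algorithm is \emph{retroactive} if, once a record is deleted, its answers are distributed as though the record had never arrived. Kaplan et al.\ (2026) asked how much this form of machine unlearning can add to the error of an algorithm that is differentially private under continual observation. Cohen et al.\ (2026) showed that over $T$ rounds it can multiply the error by about $T^{1/18}$.

We show that for real valued functionalities in the model of Kaplan et al., the worst-case factor is $\sqrt T$, up to logarithmic terms. In the setting of Cohen et al.\ (one update per round, approximate retroactivity, and a functionality that ignores time stamps) we raise the lower bound from $T^{1/18}$ to $T^{1/4}$, and show that the exponent cannot exceed $1/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of machine unlearning, as set by Cao and Yang \cite{CY15}, is that a system asked to delete a record should behave as it would have behaved without it. This goal does not by itself protect anyone's privacy. The answers given before and after a deletion can expose the deleted record, and also the records that remain \cite{CKNS26}.

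Kaplan, Kohen, Mansour, Nissim, and Stemmer \cite{KKMNS26} therefore imposed two separate conditions. The whole sequence of answers should be differentially private \cite{DMNS06,DNPR10}. It should also be \emph{retroactive} \cite{DIL07}: the distribution of the answers from any round onward should depend only on the data present from that round onward. They asked whether the second condition can increase the error that the first one requires. They showed that it does not for linear statistics and that it rules out instance-adaptive error for counting distinct elements. They left a worst-case separation open.

Cohen, Dick, Kaplan, Kohen, Kulesza, Nissim, and Stemmer \cite{CDK26} then found such a separation. Over $T$ rounds, their function \emph{CappedCount} can be tracked with error $O(\log^5T)$ under $(1,T^{-100})$-privacy, whereas every private and approximately retroactive algorithm has error $\Omega(T^{1/18})$.

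\subsection{Our contributions}

We study the size of the gap. The \emph{price of retroactivity} of a functionality is the ratio between the best error of a private retroactive algorithm and the best error of a private algorithm.

\begin{question}\label{q:price}
How large can the price of retroactivity be for a real valued functionality?
\end{question}

We consider the \emph{general model} of \cite{KKMNS26}, in which a round may contain any number of updates, and the \emph{unit model} of \cite{CDK26}, in which it contains at most one. The table lists our bounds on the largest price, with logarithmic factors omitted.

\begin{center}\small
\begin{tabular}{l l c c c}
Model & Retroactivity & Lower bound of \cite{CDK26} & Our lower bound & Upper bound\\
\hline
general & exact & -- & $T^{1/2}$ & $T^{1/2}$\\
unit & exact & $T^{1/18}$ & $T^{1/3}$ & $T^{1/2}$\\
unit & approximate & $T^{1/18}$ & $T^{1/4}$ & $T^{1/3}$
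\end{tabular}
\end{center}

\paragraph{An optimal separation for exact retroactivity.} Both of our constructions divide the data into cells and ask about one group of cells at a time. The groups overlap sparsely. An algorithm that remembers past questions can skip the few most heavily used cells of each group, which costs little accuracy and ensures that no cell is read often. A retroactive algorithm has to answer as if the past questions had never been asked. It therefore keeps revealing a cell that all of them share.

\begin{theorem}[Informal version of Theorem~\ref{thm:exact}]
There is a real valued functionality that a $(1,0)$-private algorithm tracks with error $O(\log^4T)$, and for which every $(1,1/T)$-private retroactive algorithm has error $\Omega(\sqrt T)$. In the unit model the same holds with $\Omega(T^{1/3})$.
\end{theorem}

The proof uses retroactivity only for one answer at a time. As a result it also shows that the compiler of \cite{KKMNS26} for marginal approximate retroactivity has optimal overhead, up to logarithmic factors (Corollary~\ref{cor:tight}).

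\paragraph{A separation for approximate retroactivity.} The functionality above looks at time stamps, and its lower bound needs retroactivity to be nearly exact. The separation of \cite{CDK26} has neither restriction. Our second construction removes both, and uses the same privacy, retroactivity, and confidence parameters in the lower bound as \cite{CDK26}.

\begin{theorem}[Informal version of Theorem~\ref{thm:approx}]
In the unit model there is a real valued functionality, depending only on the values of the surviving records, that a $(1,0)$-private algorithm tracks with error $O(\log^{9/2}T)$, and for which every $(1,1/T)$-private and $(1,1/T)$-approximately retroactive algorithm has error $\Omega(T^{1/4})$.
\end{theorem}

\paragraph{Generic compilers.} The upper bounds in the table come from standard mechanisms, once one notes that an accurate private algorithm bounds the sensitivity of its functionality.

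\begin{theorem}[Informal version of Theorem~\ref{thm:compiler}]
If a real valued functionality can be tracked privately with error $\Delta$, then it can be tracked privately and retroactively with error $O(\Delta\sqrt T\log T)$. In the unit model, approximate retroactivity is possible with error $O(\Delta T^{1/3}\log T)$.
\end{theorem}

This settles Question~\ref{q:price}, up to logarithmic factors, for the private retroactive algorithms defined in \cite{KKMNS26}. We do not close the two gaps in the unit model, and we leave open whether a price of $\sqrt T$ can be reached without time stamps. Our functionalities are designed for the separations. Unlike CappedCount, they are obtained by the probabilistic method, and we make no claim about running time.

\subsection{Related work}

The closest work is \cite{CDK26}. As in that paper, we pose a question by adding many copies of a record that names it, and then deleting them. Their positive result uses private multiplicative weights. Their negative result extends the lower bound of Dwork, Naor, and Vadhan \cite{DNV12} for stateless mechanisms, where the value of remembering past queries was already identified. That argument obtains a ratio of $N^{1/4}$ from about $N^{3/2}$ queries, so retuning its parameters cannot give more than $T^{1/6}$.

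We use several known tools. These are the tree mechanism \cite{DNPR10,CSS11}, fingerprinting arguments \cite{BUV14,DSS15,BSU17}, decoding from noisy sums \cite{DN03,DMT07}, and the exponential potential from online load balancing \cite{AAF97}. We also use Lipschitz extensions \cite{McS34}, which have been applied to privacy before, for example in \cite{KNRS13}. Setting aside records that have been used too often appears in \cite{KMS21,FZ21}. The new ingredients are the use of a sparse system of groups to separate the two kinds of algorithms, and the functionalities built on it.

\section{The model and the definitions}\label{sec:model}

We follow \cite{KKMNS26}. Fix a domain $\X$ and a horizon $T$, which is assumed throughout to be sufficiently large. An \emph{input sequence} $S=(u_1,\dots,u_T)$ lists a finite multiset of updates for each round. An update $(\add,x)$ in round $t$ creates a copy of the record $(t,x)$, with \emph{stamp} $t$ and \emph{value} $x$. An update $(\del,t,x)$ removes one copy of $(t,x)$ if there is one. Within a round, additions come first. We write $\Data_\ell(S)$ for the multiset of records present after round $\ell$. A dynamic algorithm $\A$ reads $u_\ell$ and then releases $a_\ell\in\mathbb R$, and we write $[\A(S)]_i^j=(a_i,\dots,a_j)$.

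A \emph{unit sequence} has at most one update per round. In the general model the definitions below range over all sequences. In the unit model they range over unit sequences only.

A \emph{functionality} is a real valued function $f$ of a multiset of records, and it may depend on $T$. It is \emph{stamp-free} if it depends only on the values. (The sliding window statistics of \cite{KKMNS26}, for instance, use stamps.) An algorithm is \emph{$(\Delta,\gamma)$-accurate} if on every sequence, with probability at least $1-\gamma$, we have $|a_\ell-f(\Data_\ell(S))|\le\Delta$ for all $\ell$. It is \emph{$(\Delta,\gamma)$-accurate per round} if this holds for each $\ell$ separately. We write $\clip_I(z)$ for the point of the interval $I$ nearest to $z$.

\subsection{Privacy}

We write $Y\approx_{(\eps,\delta)}Y'$ if $\Pr[Y\in E]\le e^\eps\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with $Y$ and $Y'$ exchanged.

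\begin{definition}[Privacy \cite{DMNS06,DNPR10}]
Two sequences are \emph{neighboring} if one is obtained from the other by inserting one update into one round. An algorithm $\A$ is \emph{$(\eps,\delta)$-private} if $[\A(S)]_1^T\approx_{(\eps,\delta)}[\A(S')]_1^T$ for all neighboring $S,S'$.
\end{definition}

The data of neighboring sequences differ by one copy of one record during an interval of rounds, and agree otherwise. Indeed, the extra update changes one multiplicity by at most one, and once the two multiplicities are equal again they stay equal.

Let $m=\lceil\log_2T\rceil+1$. \emph{Tree noise of scale $\tau$} is the sequence $(\eta_\ell)_{\ell\le T}$ obtained by drawing an independent $\Lap(\tau)$ variable for each dyadic interval, and letting $\eta_\ell$ be the sum over the at most $m$ intervals in the dyadic decomposition of $[1,\ell]$.

\begin{fact}[\cite{DNPR10,CSS11}]\label{fact:tree}
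For every interval $I$ and either sign, $(\eta_\ell)_\ell\approx_{(2m/\tau,0)}(\eta_\ell\pm\mathbf 1[\ell\in I])_\ell$. A sum of at most $m$ independent $\Lap(\tau)$ variables exceeds $2\tau(m+t)$ in absolute value with probability at most $2e^{-t}$.
\end{fact}

The first claim holds because adding $1$ to the $m$ variables whose intervals contain $i$ adds $1$ to $\eta_\ell$ exactly for $\ell\ge i$. The second follows from Markov's inequality and $\E\,e^{\Lap(\tau)/2\tau}=4/3$.

Both of our lower bounds use privacy through the following standard step of fingerprinting arguments \cite{DSS15,BSU17}.

\begin{lemma}[Tracing]\label{lem:trace}
Let $x\in[-2,2]^K$ have independent coordinates of mean $0$ and variance at most $1$. Let $g\in[-1,1]^K$ be a random vector whose distribution, given any value of $x$, is $\approx_{(1,\delta)}$ to one fixed distribution on $[-1,1]^K$. Then $\E\langle g,x\rangle\le e\sqrt K+2\delta K$.
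\end{lemma}

\begin{proof}
Draw $g'$ from the fixed distribution, independently of $x$. Then $\E\langle g',x\rangle^2\le K$, and so
\[
\E\langle g,x\rangle\le\int_0^{2K}\Pr[\langle g,x\rangle>t]\,dt\le e\,\E|\langle g',x\rangle|+2\delta K\le e\sqrt K+2\delta K.\qedhere
\]
\end{proof}

\subsection{Retroactivity}

\begin{definition}[Retroactivity \cite{KKMNS26}]
Sequences $S,S'$ \emph{unite at time $i$} if $\Data_\ell(S)=\Data_\ell(S')$ for all $\ell\ge i$. An algorithm $\A$ is \emph{$(\alpha,\beta)$-approximately retroactive} if $[\A(S)]_i^T\approx_{(\alpha,\beta)}[\A(S')]_i^T$ for every such pair, and \emph{retroactive} if this holds with $\alpha=\beta=0$. It is \emph{$(\alpha,\beta)$-marginally approximately retroactive} if $[\A(S)]_\ell^\ell\approx_{(\alpha,\beta)}[\A(S')]_\ell^\ell$ for every such pair and every $\ell\ge i$.
\end{definition}

The next lemma is the amnesia lemma of \cite{KKMNS26}, stated for an interval of rounds.

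\begin{lemma}\label{lem:amnesia}
Suppose that $\Data_\ell(S)=\Data_\ell(S^\circ)$ for $i\le\ell\le j$. If $\A$ is $(\alpha,\beta)$-approximately retroactive, then $[\A(S)]_i^j\approx_{(\alpha,\beta)}[\A(S^\circ)]_i^j$. When $i=j$, the marginal notion suffices.
\end{lemma}

\begin{proof}
The sequence that follows $S^\circ$ through round $j$ and follows $S$ afterwards unites with $S$ at time $i$. Its first $j$ answers are distributed as those on $S^\circ$.
\end{proof}

\section{Sparse groups and selectors}\label{sec:tools}

This section presents the two components shared by our constructions.

\subsection{Groups of cells}

Let $n,K,q$ be positive integers, with $q$ even. A \emph{cell} is an element of $[n]\times[q]$. Given permutations $\pi_{b,r}$ of $[q]$, for $b\in[K]$ and $r\in[n]$, define the \emph{groups}
\[
\Gamma_{b,v}=\{(r,\pi_{b,r}(v)):r\in[n]\},\qquad b\in[K],\ v\in[q].
\]
We identify a group by its label $(b,v)$, and call $(r,\pi_{b,r}(v))$ its $r$th cell. For each $b$, the $q$ groups $\Gamma_{b,v}$ partition the cells. Put
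\[
\lambda=6+\lceil\log_2(nKq^2)\rceil,\qquad \Lambda=4\lambda\ln(2nq).
\]
We will always have $n,K,q=O(T)$, so that $\lambda=O(\log T)$ and $\Lambda=O(\log^2T)$.

\begin{lemma}[Skipping heavy cells]\label{lem:load}
There are permutations for which the following holds. Let at most $q/2$ distinct groups be \emph{opened}, one after another. The \emph{load} of a cell is the number of opened groups that read it. When a group is opened, it \emph{skips} its $\min\{\lambda,n\}$ cells of largest current load and \emph{reads} the others. Then no load ever exceeds $\Lambda$.
\end{lemma}

\begin{proof}
\emph{Sparsity.} We first choose the permutations so that, for every $1\le j\le q/2$, any $j$ groups and any $j$ cells have fewer than $\lambda j$ incidences. Draw the permutations uniformly and independently. Fix $j$ groups, $j$ cells, and $\lambda j$ of the $j^2$ possible incidences. Each incidence prescribes one value of one permutation. If the prescriptions for a permutation are consistent, then their number $t$ is at most $j$, and they hold with probability at most $(q-j)^{-t}\le(2/q)^t$. The probability that sparsity fails is thus at most
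\[
\sum_{j=1}^{q/2}(nKq^2)^j\binom{j^2}{\lambda j}\Big(\frac2q\Big)^{\lambda j}
\le\sum_{j\ge1}\Big(nKq^2\Big(\frac e\lambda\Big)^{\lambda}\Big)^j
\le\sum_{j\ge1}\big(nKq^2\,2^{-\lambda}\big)^j<1.
\]

\emph{An offline solution.} Consider the incidence graph between a nonempty set of opened groups and a nonempty set of cells. Let $j$ be the size of its smaller side. Apply sparsity to that side and to any $j$ vertices of the other side. One of these $j$ vertices has degree less than $\lambda$ in the graph. So, starting from all opened groups and all cells, we can repeatedly remove a vertex of degree less than $\lambda$ until no edge is left. Let $O_\Gamma$ consist of the cells of $\Gamma$ that are removed while $\Gamma$ is still present. Then $|O_\Gamma|\ge n-\lambda$, and each cell lies in at most $\lambda$ of the sets $O_\Gamma$.

\emph{The online rule.} Let $\zeta=1/(2\lambda)$, give each cell the weight $(1+\zeta)^{\mathrm{load}}$, and let $\Psi$ be the final total weight. Opening $\Gamma$ increases the total weight by $\zeta$ times the current weight of the cells it reads. These are its $\max\{n-\lambda,0\}$ lightest cells. Their weight is at most the current weight of $O_\Gamma$, and hence at most the final weight of $O_\Gamma$. Summing over $\Gamma$ gives $\Psi-nq\le\zeta\lambda\Psi=\Psi/2$. Hence $\Psi\le2nq$, and every load is at most $\ln(2nq)/\ln(1+\zeta)\le\Lambda$.
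\end{proof}

From now on the groups are those of Lemma~\ref{lem:load}. A \emph{point in cell $c$} is a record with value $(c,x)$, where $x\in\{-1,1\}^K$. The group $\Gamma_{b,v}$ will look only at coordinate $b$ of the points in its cells.

\subsection{Selectors}

The question to be answered is specified by additional records. Let $U$ be a finite set of at least two values, called \emph{selectors}, and let $W$ be a positive integer, called the \emph{margin}. Let $h_s(D)$ be the number of records in $D$ with value $s\in U$, and define the \emph{weight} of $s$ by
\begin{equation}\label{eq:weight}
\omega_s(D)=\clip_{[0,1]}\Big(\frac{h_s(D)-\max_{s'\in U\setminus\{s\}}h_{s'}(D)}{W}-1\Big).
\end{equation}
At most one selector has positive weight. To \emph{show} $s$ is to add $2W$ copies of it, and to \emph{withdraw} it is to delete them. If $s$ is shown and no other selector from $U$ is present, then $\omega_s=1$.

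\begin{lemma}[Tracking the weights]\label{lem:selector}
There is $\kappa=O(\log T\cdot\log(|U|T))$ such that the following holds whenever $W\ge4\kappa$. There is a $(1,0)$-private algorithm, which reads only the selectors, that releases at every round estimates $\tilde\omega_s\in[0,1]$, at most one of them positive. With probability at least $1-T^{-101}$:
\begin{enumerate}
\item At every round, $\sum_s|\tilde\omega_s-\omega_s|\le4\kappa/W$.
\item If the sequence is a unit sequence, at most $2T/W$ selectors ever have a positive estimate.
\end{enumerate}
The same holds if $h_s$ counts only records whose stamp exceeds a fixed $t_0$.
\end{lemma}

\begin{proof}
Add independent tree noise of scale $2m$ to each count $h_s$, and evaluate \eqref{eq:weight} on the noisy counts. By Fact~\ref{fact:tree} this is $(1,0)$-private, and with the stated probability all the noises are at most $\kappa$ in absolute value. The sum in part~1 then has at most two nonzero terms, each at most $2\kappa/W$. A positive $\tilde\omega_s$ implies $h_s\ge W-2\kappa\ge W/2$. A unit sequence contains at most $T$ additions, which gives part~2.
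\end{proof}

\section{An optimal separation for exact retroactivity}\label{sec:exact}

Our first functionality sums one bit from each cell of the selected group.

\paragraph{The construction.}
Let $n\ge\log^3T$ be an integer, and set the parameters as follows.
\begin{center}\small
\begin{tabular}{l c c c c c}
Model & range of $n$ & $t_0$ & $K$ & $W$ & $q$\\
\hline
general & $n\le\sqrt T/25$ & $1$ & $T-1$ & $T$ & $2T$\\
unit & $n\le T^{1/3}/40$ & $\lfloor T/2\rfloor$ & $\lfloor T/(128n)\rfloor$ & $16n$ & $2\lceil T/(8n)\rceil$
\end{tabular}
\end{center}
In both cases $K\ge400n^2$. Call a point \emph{old} if its stamp is at most $t_0$. Let $\chi_{c,b}(D)=x(b)$ if $D$ has exactly one old point in cell $c$ and its value is $(c,x)$, and let $\chi_{c,b}(D)=0$ otherwise. The selectors are the labels $(b,v)$, with margin $W$, and only selectors with stamp greater than $t_0$ are counted. Define
\[
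f_n(D)=\sum_{b,v}\omega_{(b,v)}(D)\sum_{c\in\Gamma_{b,v}}\chi_{c,b}(D).
\]

\begin{theorem}\label{thm:exact}
In either model, the functionality $f_n$ satisfies:
\begin{enumerate}
\item There is a $(1,0)$-private algorithm that is $(O(\log^4T),T^{-100})$-accurate.
\item If $\alpha+\beta+\delta\le1/(25n)$, then no $(1,\delta)$-private and $(\alpha,\beta)$-marginally approximately retroactive algorithm is $(n/10,\,1/10)$-accurate per round.
\end{enumerate}
\end{theorem}

Taking the largest allowed $n$, with $\alpha=\beta=0$ and $\delta=1/T$, gives the bounds $\Omega(\sqrt T)$ and $\Omega(T^{1/3})$.

\begin{proof}[Proof of part 1]
The algorithm runs Lemma~\ref{lem:selector}. Here $\kappa=O(\log^2T)$, so $W\ge4\kappa$. Through round $t_0$ it answers $0$, which is exact. After that, it opens $\Gamma_{b,v}$ as in Lemma~\ref{lem:load} when $\tilde\omega_{(b,v)}$ is first positive. If this would open more than $q/2$ groups, it answers $0$ from then on. Each group has its own tree noise $\eta^{b,v}$ of scale $\tau=4m\Lambda$. At round $\ell$ the algorithm releases $\sum_{b,v}\tilde\omega_{(b,v)}Z^{b,v}_\ell$, where the sum is over the opened groups and
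\[
Z^{b,v}_\ell=\eta^{b,v}_\ell+\sum_{c\text{ read by }\Gamma_{b,v}}\chi_{c,b}(\Data_\ell(S)).
\]

\emph{Privacy.} Suppose first that two neighboring sequences differ in an update of a selector. Then their points agree, and the answers are a post processing of the private estimates $\tilde\omega$.

Suppose now that they differ in an update of a point in cell $c$. The estimates have the same distribution in the two executions, and we condition on them. This fixes the opened groups and the cells they read. After round $t_0$, old points can only disappear. Hence, in either execution, $(\chi_{c,b}(\Data_\ell))_{\ell>t_0}$ is plus or minus the indicator of an interval, possibly empty. By Fact~\ref{fact:tree}, the sequence $Z^{b,v}$ of a group that reads $c$ is $(4m/\tau,0)$-indistinguishable between the executions. At most $\Lambda$ groups read $c$, the other sequences are unchanged, and the noises are independent. The total privacy loss is at most $4m\Lambda/\tau=1$.

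\emph{Accuracy.} Assume the event of Lemma~\ref{lem:selector}. At most $T$ groups are opened in the general model, and at most $2T/W$ in the unit model. Both numbers are at most $q/2$. The error in the weights contributes at most $4\kappa n/W=O(\log^2T)$, and the skipped cells contribute at most $\lambda$. By Fact~\ref{fact:tree}, the noise contributes $O(\tau\log T)=O(\log^4T)$ at all rounds, except with probability $T^{-101}$.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose that $\A$ is such an algorithm.

\emph{The input.} Draw independent biases $p_{b,v}$ uniformly from $[-1,1]$. For each group $\Gamma_{b,v}$ and each $c\in\Gamma_{b,v}$, independently draw $x_c(b)\in\{-1,1\}$ with mean $p_{b,v}$. Write $X=(x_c)_c$. Independently draw a uniform \emph{target} cell $c^*$, and let $v_b$ be the index with $c^*\in\Gamma_{b,v_b}$.

The sequence $S$ adds the $nq$ points $(c,x_c)$ at fixed rounds no later than $t_0$. After round $t_0$, for $b=1,\dots,K$, it shows and then withdraws $(b,v_b)$. In the general model, $(b,v_b)$ is shown in round $b+1$ and withdrawn in the next round, if there is one. In the unit model each $b$ takes $4W$ rounds, and everything fits because $nq\le t_0$ and $4WK\le T/2$. Let $\ell_b$ be the round in which showing $(b,v_b)$ is completed, and let $g_b=\clip_{[-1,1]}(a_{\ell_b}/n)$.

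\emph{A single question.} Let $S^\circ(X,b,v)$ be the sequence that adds the same points, shows $(b,v)$ in the rounds reserved for $b$, and does nothing else. Let $\mu_{b,v}(X)$ be the expectation of $\clip_{[-1,1]}(a_{\ell_b}/n)$ on this sequence. By accuracy,
\begin{equation}\label{eq:mean}
\Big|\mu_{b,v}(X)-\frac1n\sum_{c\in\Gamma_{b,v}}x_c(b)\Big|\le\frac1{10}+\frac2{10}=0.3.
\end{equation}
We repeat the calculation behind the fingerprinting lemma of \cite{BSU17}. Condition on all the bits of $X$ other than $(x_c(b))_{c\in\Gamma_{b,v}}$, and let $h(p)$ be the conditional expectation of $\mu_{b,v}(X)$ when $p_{b,v}=p$. By \eqref{eq:mean}, $|h(p)-p|\le0.3$. Differentiating the probability $\prod_{c\in\Gamma_{b,v}}(1+p\,x_c(b))/2$ shows that $(1-p^2)h'(p)$ is the conditional expectation of $\mu_{b,v}(X)\sum_{c\in\Gamma_{b,v}}(x_c(b)-p)$. Integration by parts gives
\[
\frac12\int_{-1}^1(1-p^2)h'(p)\,dp=\int_{-1}^1p\,h(p)\,dp\ge\frac23-0.3>\frac13.
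\]
Given $v_b=v$, the target is uniform in $\Gamma_{b,v}$ and independent of $X$ and the biases. So, writing $\xi_b=x_{c^*}(b)-p_{b,v_b}$, we have
\[
\E[\mu_{b,v_b}(X)\,\xi_b]\ge\frac1{3n}.
\]

\emph{Retroactivity.} Fix $X$, the biases, and $c^*$. The sequences $S$ and $S^\circ(X,b,v_b)$ have the same data at round $\ell_b$. By Lemma~\ref{lem:amnesia}, their answers at this round are within total variation distance $1-e^{-\alpha}+\beta\le\alpha+\beta$. So the conditional expectation of $g_b$ is within $2(\alpha+\beta)$ of $\mu_{b,v_b}(X)$. Since $|\xi_b|\le2$,
\[
\E\langle g,\xi\rangle\ge K\Big(\frac1{3n}-4(\alpha+\beta)\Big).
\]

\emph{Privacy.} Now condition on the biases, on $c^*$, and on the points in the other cells. Removing the addition of $(c^*,x_{c^*})$ from $S$ gives a neighboring sequence that does not depend on $x_{c^*}$. Lemma~\ref{lem:trace}, applied to $\xi$, gives $\E\langle g,\xi\rangle\le e\sqrt K+2\delta K$. Together the two bounds yield
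\[
\frac1{3n}\le\frac e{\sqrt K}+4(\alpha+\beta+\delta)\le\frac{e}{20n}+\frac4{25n}<\frac{0.3}n,
\]
a contradiction.
\end{proof}

\section{A separation for approximate retroactivity}\label{sec:approx}

We now work in the unit model, give up the use of stamps, and allow $\alpha=1$.

\paragraph{Intuition.} The previous proof relied on a correlation of order $1/n$, which approximate retroactivity need not preserve. We replace it by an event of high probability. We ask $O(n)$ questions about the same group, such that answers with error $o(\sqrt n)$ determine almost all of its $n$ bits. An algorithm that cannot identify the target then reveals the target's bit.

Without stamps, the bit of a cell can change many times, so the private algorithm will keep a noisy counter for each cell it reads. The bit is the sign of the counter, softened by a linear ramp around zero. A wider ramp reduces the effect of the noise, but it forces the attack to use more groups. For a linear function of the bits, the $n$ noises add up and the ramp would need width about $\sqrt n$. The next lemma gives functions for which width about $n^{1/4}$ is enough.

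\subsection{A Lipschitz code}

\begin{lemma}\label{lem:code}
Let $n$ be a sufficiently large perfect square, and let $R=10\sqrt n$, $B=100n$, and $\theta=\sqrt n/1000$. There are functions $\Phi_1,\dots,\Phi_B:[-1,1]^n\to[-R,R]$ and a decoder $\mathrm{Dec}:\mathbb R^B\to\{-1,1\}^n$ such that:
\begin{enumerate}
\item $|\Phi_j(w)-\Phi_j(w')|\le\min\{\|w-w'\|_1,\ \sqrt R\,\|w-w'\|_2\}$ for all $j,w,w'$.
\item If $w\in\{-1,1\}^n$ and $|z_j-\Phi_j(w)|\le\theta$ for at least $0.6B$ indices $j$, then $\mathrm{Dec}(z)$ differs from $w$ in fewer than $n/1000$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{On the vertices.} Draw independent uniform $\sigma_j\in\{-1,1\}^n$, and let $G_j(w)=\clip_{[-R,R]}\langle\sigma_j,w\rangle$ for $w\in\{-1,1\}^n$. Fix $w,w'$ that differ in $t\ge n/1000$ coordinates. By Chebyshev's inequality, each of the two inner products is clipped with probability at most $0.01$. Their difference is twice a sum of $t$ independent signs. Such a sum takes values spaced $2$ apart, each with probability at most $1/\sqrt t$. Hence
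\[
\Pr\big[|G_j(w)-G_j(w')|\le2\theta\big]\le0.02+\frac{\theta+1}{\sqrt t}\le0.1.
\]
By Hoeffding's inequality, this event holds for at least $0.2B$ indices with probability at most $e^{-0.02B}=e^{-2n}$. Since $4^ne^{-2n}<1$, we can fix the $\sigma_j$ so that this happens for no such pair.

Let $\mathrm{Dec}(z)$ be a vertex $w'$ with $|z_j-G_j(w')|\le\theta$ for at least $0.6B$ indices, or an arbitrary vertex if there is none. If $w$ also has this property, then $|G_j(w)-G_j(w')|\le2\theta$ for at least $0.2B$ indices. So $w$ and $w'$ differ in fewer than $n/1000$ coordinates.

\emph{The extension.} Consider the norm
\[
\|y\|_*=\max\{\langle\varphi,y\rangle:\|\varphi\|_\infty\le1,\ \|\varphi\|_2\le\sqrt R\}\le\min\{\|y\|_1,\sqrt R\,\|y\|_2\}.
\]
Suppose that two vertices $w,w'$ differ in $t$ coordinates. Take $\varphi$ to be the sign of $w-w'$ on $\min\{t,R\}$ of them and zero elsewhere. This gives $\|w-w'\|_*\ge2\min\{t,R\}\ge|G_j(w)-G_j(w')|$. Thus $G_j$ is $1$-Lipschitz in this norm, and McShane's extension
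\[
\Phi_j(w)=\clip_{[-R,R]}\Big(\min_{w'\in\{-1,1\}^n}\big\{G_j(w')+\|w-w'\|_*\big\}\Big)
\]
is $1$-Lipschitz in the same norm and agrees with $G_j$ on the vertices.
\end{proof}

The $\ell_1$ bound will control the effect of skipping cells. The $\ell_2$ bound will control the effect of the noise, through the following dimension-free concentration inequality.

\begin{fact}[\cite{Tal91,BL97}]\label{fact:conc}
There is a universal constant $C$ such that if $Z$ has independent $\Lap(\tau)$ coordinates and $g$ is $L$-Lipschitz in the Euclidean norm, then $\Pr[|g(Z)-\E g(Z)|>C\tau Lt]\le Ce^{-t}$ for all $t>0$.
\end{fact}

\subsection{The separation}

\paragraph{The construction.}
Let $n$ be the largest perfect square with $C_0n^2\le T$, for a sufficiently large constant $C_0$. Take $R,B,\theta$ from Lemma~\ref{lem:code}, and set
\[
d=10^6R,\qquad K=1000d,\qquad q=64K,\qquad W=\lceil T/(16K)\rceil,\qquad\tau=2m\Lambda.
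\]
Thus $n=\Theta(\sqrt T)$, each of $R,d,K,q$ is $\Theta(\sqrt n)$, and $W=\Theta(n^{3/2})$.

Besides the points, the domain contains two disjoint families of selectors. A \emph{group selector} is a triple $s=(b,v,J)$ with $J\subseteq[n]$. These have margin $W$ and weights $\omega_s$. An \emph{index selector} is an element $j\in[B]$. These have margin $R$ and weights $\omega'_j$.

Let $y_{c,b}(D)$ be the sum of $x(b)$ over all points $(c,x)$ of $D$ in cell $c$, counted with multiplicity. For $s=(b,v,J)$ and $\xi\in\mathbb R^n$, define $w(D,s,\xi)\in[-1,1]^n$ by
\[
w_r(D,s,\xi)=\begin{cases}\clip_{[-1,1]}\big((y_{c_r,b}(D)+\xi_r)/\sqrt R\big)&r\in J,\\ 1&r\notin J,\end{cases}
\]
where $c_r$ is the $r$th cell of $\Gamma_{b,v}$. Let $\xi$ have independent coordinates, each a sum of $m$ independent $\Lap(\tau)$ variables, and define
\[
F_{s,j}(D)=\E_\xi\,\Phi_j(w(D,s,\xi)),\qquad f(D)=\sum_{s,j}\omega_s(D)\,\omega'_j(D)\,F_{s,j}(D).
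\]
The functionality $f$ is deterministic and stamp-free.

\begin{theorem}\label{thm:approx}
There is a constant $c_0>0$ such that, in the unit model, $f$ satisfies:
\begin{enumerate}
\item There is a $(1,0)$-private algorithm that is $(O(\log^{9/2}T),T^{-100})$-accurate.
\item No $(1,1/T)$-private and $(1,1/T)$-approximately retroactive algorithm is $(c_0T^{1/4},\,1/100)$-accurate per round.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
The algorithm runs Lemma~\ref{lem:selector} on each family of selectors. The two values of $\kappa$ are $\kappa_1=O(n\log T)$ and $\kappa_2=O(\log^2T)$, so both margins are large enough. It opens $\Gamma_{b,v}$ when some $(b,v,J)$ first has a positive estimate. If this would open more than $q/2$ groups, it answers $0$ from then on. For each cell $c$ read by an opened group $\Gamma_{b,v}$, it keeps the counter $y_{c,b}(\Data_\ell(S))+\eta^{c,b}_\ell$, where the $\eta^{c,b}$ are independent tree noises of scale $\tau$. All the sets $J$ share these counters.

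At round $\ell$, the algorithm answers $0$ unless $\tilde\omega_s\tilde\omega'_j>0$ for some $s=(b,v,J)$ and $j$. In that case it adds fresh $\Lap(\tau)$ variables to the current counter values of $\Gamma_{b,v}$, so that each carries exactly $m$ noise terms. It computes $\tilde w$ from these noisy values by the formula for $w$, and sets the coordinates of skipped cells to $1$. It releases $\tilde\omega_s\tilde\omega'_j\Phi_j(\tilde w)$.

\emph{Privacy.} An update of a selector affects the estimates of only one family, and is protected by Lemma~\ref{lem:selector} and post processing. For an update of a point in cell $c$, condition on all the estimates. Cell $c$ has at most $\Lambda$ counters, and each is shifted by plus or minus the indicator of an interval. By Fact~\ref{fact:tree}, the privacy loss is at most $2m\Lambda/\tau=1$.

\emph{Accuracy.} Condition on estimates that satisfy the conclusions of Lemma~\ref{lem:selector}. At most $2T/W\le q/2$ groups are opened. Since $|F_{s,j}|\le R$, replacing the weights in $f$ by their estimates changes it by at most $R(4\kappa_1/W+4\kappa_2/R)=O(\log^2T)$.

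It remains to compare $\Phi_j(\tilde w)$ with $F_{s,j}(D)$ for the selected pair, where $D=\Data_\ell(S)$. Let $\xi_r$ be the total noise in the $r$th counter value, and draw $\xi_r$ afresh for the skipped cells. The counter noises are independent of the estimates, so $\xi$ has the distribution used to define $F_{s,j}$. The vectors $\tilde w$ and $w(D,s,\xi)$ differ in at most $\lambda$ coordinates, and so
\[
|\Phi_j(\tilde w)-\Phi_j(w(D,s,\xi))|\le2\lambda.
\]
In the Euclidean norm, $\xi$ is a $\sqrt m$-Lipschitz function of the $nm$ underlying Laplace variables, $w$ is $(1/\sqrt R)$-Lipschitz in $\xi$, and $\Phi_j$ is $\sqrt R$-Lipschitz in $w$. By Fact~\ref{fact:conc}, $\Phi_j(w(D,s,\xi))$ is within $O(\tau\sqrt m\log T)=O(\log^{9/2}T)$ of its mean $F_{s,j}(D)$, except with probability $T^{-102}$. A union bound over the rounds completes the proof.
\end{proof}

\begin{proof}[Proof of part 2]
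Choose $c_0$ so that $c_0T^{1/4}\le\theta-1$, and suppose that $\A$ is such an algorithm.

\emph{The input.} For each cell $c$, draw $d$ independent uniform vectors $x_{c,1},\dots,x_{c,d}\in\{-1,1\}^K$. Let $X$ denote all these vectors, and let $y_{c,b}=\sum_ix_{c,i}(b)$. Let $J(X,b,v)$ be the set of those $r$ for which the $r$th cell $c_r$ of $\Gamma_{b,v}$ has $|y_{c_r,b}|\ge2\sqrt R$. Let $w^*(X,b,v)\in\{-1,1\}^n$ have $r$th coordinate $\mathrm{sign}(y_{c_r,b})$ for $r\in J(X,b,v)$, and $1$ for all other $r$.

Independently draw a uniform target cell $c^*$. Let $r^*$ be its first coordinate, and let $v_b$ be the index with $c^*\in\Gamma_{b,v_b}$. For each $b$, the pair $(r^*,v_b)$ is uniform in $[n]\times[q]$ and independent of $X$. Put
\[
J_b=J(X,b,v_b)\cup\{r^*\}.
\]
Since $r^*$ is always included, $J_b$ does not depend on the points in $c^*$.

The sequence $S$ first adds the $nqd$ points $(c,x_{c,i})$, in a fixed order of the pairs $(c,i)$. It continues with $K$ blocks. Block $b$ shows $(b,v_b,J_b)$, then shows and withdraws each index $j\in[B]$ in turn, and finally withdraws $(b,v_b,J_b)$. The number of rounds used is
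\[
nqd+K(4W+4BR)\le T/4+O(n^2),
\]
where the hidden constant does not depend on $C_0$. This is at most $T$ when $C_0$ is large, and we leave the remaining rounds empty. Let $z^b\in\mathbb R^B$ collect the answers in block $b$ at the rounds in which showing an index is completed. Let $g_b=\mathrm{Dec}(z^b)_{r^*}$.

\emph{A single block.} Let $S^\circ(X,b,v)$ be the sequence that adds the same points, runs block $b$ with the selector $s=(b,v,J(X,b,v))$, and leaves the other blocks empty. Write $w^*=w^*(X,b,v)$, and let $D$ be the data when showing $j$ is completed. Then $f(D)=F_{s,j}(D)$. If $\|\xi\|_\infty\le\sqrt R$, then $w(D,s,\xi)=w^*$. By Fact~\ref{fact:tree}, this condition fails with probability at most $2n\exp(m-\sqrt R/(2\tau))\le1/(2R)$, since $\sqrt R=\Theta(T^{1/8})$. Hence $|f(D)-\Phi_j(w^*)|\le1$.

On $S^\circ(X,b,v)$, each $z^b_j$ is therefore within $\theta$ of $\Phi_j(w^*)$ with probability at least $0.99$. By Markov's inequality, more than $0.4B$ of them fail with probability at most $0.025$. Lemma~\ref{lem:code} now gives, for all $X$ and $v$,
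\begin{equation}\label{eq:decode}
\frac1n\sum_{r=1}^n\Pr_{S^\circ(X,b,v)}\big[\mathrm{Dec}(z^b)_r\ne w^*_r(X,b,v)\big]\le0.026.
\end{equation}

\emph{Retroactivity.} Fix $X$ and $c^*$ with $|y_{c^*,b}|\ge2\sqrt R$. Then $J_b=J(X,b,v_b)$, so $S$ and $S^\circ(X,b,v_b)$ have the same data throughout block $b$. By Lemma~\ref{lem:amnesia},
\[
\Pr_S\big[g_b\ne\mathrm{sign}(y_{c^*,b})\big]\le e\cdot\Pr_{S^\circ(X,b,v_b)}\big[\mathrm{Dec}(z^b)_{r^*}\ne w^*_{r^*}(X,b,v_b)\big]+\frac1T.
\]
Given $X$ and $v_b$, the index $r^*$ is uniform. So by \eqref{eq:decode}, the probability on the right has average at most $0.026$ over all $X$ and $c^*$. Also, $y_{c^*,b}$ is a sum of $d$ independent signs, so $|y_{c^*,b}|<2\sqrt R$ with probability at most $(2\sqrt R+1)/\sqrt d\le0.003$. Altogether,
\[
\Pr\big[g_b\,y_{c^*,b}\ne|y_{c^*,b}|\big]\le0.003+0.026e+1/T\le0.09.
\]
We have $\E\,y_{c^*,b}^2=d$. Moreover, $\E|y_{c^*,b}|/\sqrt d$ tends to $\sqrt{2/\pi}$, so it is at least $0.7$ for large $d$. By the Cauchy--Schwarz inequality,
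\begin{equation}\label{eq:corr}
\E[g_b\,y_{c^*,b}]\ge0.7\sqrt d-2\sqrt{0.09\,d}=0.1\sqrt d.
\end{equation}

\emph{Privacy.} Fix $i\in[d]$, and condition on $c^*$ and on all the vectors other than $x_{c^*,i}$. The selectors in $S$ are then fixed. Removing the addition of $(c^*,x_{c^*,i})$ therefore gives a neighboring sequence that does not depend on $x_{c^*,i}$. The vector $g$ is a fixed function of the answers, so Lemma~\ref{lem:trace} applies. Summing over $i$ and using \eqref{eq:corr},
\[
0.1K\sqrt d\le\sum_{b=1}^K\E[g_b\,y_{c^*,b}]=\sum_{i=1}^d\E\langle g,x_{c^*,i}\rangle\le d\big(e\sqrt K+2K/T\big).
\]
Dividing by $K\sqrt d$ gives $0.1\le e/\sqrt{1000}+2\sqrt d/T<0.09$, a contradiction.
\end{proof}

\begin{remark}[The general model]\label{rem:general}
In the general model the same proof gives the lower bound $\Omega(T^{1/3})$, still for a stamp-free functionality and approximate retroactivity. Take $W=T$ and $q=2T$, and let $n=\Theta(T^{2/3})$ be the largest perfect square with $KB<T$. At most $T=q/2$ groups are opened, and $R\kappa_1/W=O(\log T)$ as before. The hard sequence adds all the points in round $1$. It then spends one round on each pair $(b,j)$, in which it withdraws the previous selectors and shows the two new ones.
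\end{remark}

\section{Generic compilers}\label{sec:compiler}

We finish with the upper bounds on the price. They use the Gaussian mechanism \cite{DR14}: if $\|y-y'\|_2\le L$, then adding independent Gaussian noise of standard deviation $O(L\sqrt{\log(1/\delta)})$ to each coordinate makes $y$ and $y'$ $(1,\delta)$-indistinguishable. The second algorithm below is periodic recomputation, as in \cite{JRSS23}.

\begin{theorem}\label{thm:compiler}
Suppose that a real valued functionality $f$ has a $(1,1/10)$-private algorithm that is $(\Delta,1/10)$-accurate per round. Let $\delta=T^{-100}$.
\begin{enumerate}
\item In either model, $f$ has a $(1,\delta)$-private retroactive algorithm that is $(O(\Delta\sqrt T\log T),\delta)$-accurate.
\item In the unit model, $f$ has a $(1,\delta)$-private and $(1,\delta)$-approximately retroactive algorithm that is $(O(\Delta T^{1/3}\log T),\delta)$-accurate.
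\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sensitivity.} For neighboring $S,S'$ and every $\ell$,
\begin{equation}\label{eq:sens}
|f(\Data_\ell(S))-f(\Data_\ell(S'))|\le2\Delta.
\end{equation}
Otherwise the event $|a_\ell-f(\Data_\ell(S))|\le\Delta$ would have probability at least $0.9$ on $S$ and at most $0.1$ on $S'$, which contradicts privacy.

\emph{Part 1.} Release $f(\Data_\ell(S))$ with fresh Gaussian noise of standard deviation $O(\Delta\sqrt{T\log T})$. The answers from round $i$ onward depend only on the data from round $i$ onward and on fresh coins, so the algorithm is retroactive. By \eqref{eq:sens}, the vector of true answers has Euclidean sensitivity at most $2\Delta\sqrt T$, which gives privacy. Accuracy follows from the Gaussian tail bound.

\emph{Part 2.} Split the rounds into periods of length $L=\lceil T^{1/3}\rceil$. In the first round of each period, compute $f$ with fresh Gaussian noise of standard deviation $O(\Delta L\sqrt{\log T})$, and release this value throughout the period. There are at most $L^2$ periods, so the sensitivity is at most $2\Delta L$, which gives privacy. Applying \eqref{eq:sens} to $S$ and to $S$ with round $\ell$ emptied shows that $f$ changes by at most $2\Delta$ per round, which gives accuracy.

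Finally, let $S,S'$ unite at time $i$. The answers from round $i$ onward are determined by the noisy values of the period containing $i$ and of the later periods. For the later periods, the means agree. For the period containing $i$, both means are within $2\Delta L$ of $f(\Data_i(S))=f(\Data_i(S'))$. The two vectors of means are thus at distance at most $4\Delta L$, and the Gaussian mechanism gives approximate retroactivity.
\end{proof}

\begin{corollary}[The price of retroactivity]\label{cor:tight}
Consider real valued functionalities in the general model, $(1,1/T)$-private algorithms, and simultaneous accuracy with failure probability $T^{-2}$. Up to factors polylogarithmic in $T$:
\begin{enumerate}
\item The largest price of retroactivity is $\sqrt T$.
\item For $T^{-1/2}\le\alpha\le\log^{-4}T$, the largest price of $(\alpha,1/T)$-marginal approximate retroactivity is $1/\alpha$, if the resulting algorithm is allowed failure probability $2T^{-2}$.
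\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 combines Theorem~\ref{thm:compiler} with Theorem~\ref{thm:exact} for $n=\lfloor\sqrt T/25\rfloor$. The lower bound in part 2 is Theorem~\ref{thm:exact} with $n=\lfloor1/(75\alpha)\rfloor$, since $\alpha+2/T\le3\alpha\le1/(25n)$. The upper bound is the compiler of \cite[Theorem~5.2 and Corollary~5.3]{KKMNS26}. For any $\beta\in(0,1/2)$, it turns a $(\Delta,\gamma)$-accurate algorithm into an equally private one that is $(\alpha,\beta+(2+e^\alpha)\gamma)$-marginally approximately retroactive and $(O(\Delta\log(1/\beta)/\alpha),\gamma+T\beta)$-accurate. We apply it with $\gamma=T^{-2}$ and $\beta=T^{-3}$.
\end{proof}

\end{document}
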